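\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{times,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{Localized conformal model selection with a single interval\\
and a sharp length guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wang and Wang showed that a union of localized conformal intervals, selected from $K$ regression models, has marginal coverage $1-\alpha$. We construct a procedure that returns one interval around one model, has finite-sample local as well as marginal coverage under exchangeability, and does not split the calibration sample. On every dataset, it is no longer than the shortest of the $K$ randomly localized intervals at an explicit miscoverage level. A lower bound that applies to all prediction sets shows that the gap between this level and $\alpha$ is optimal, including its leading constant, as $K\to\infty$. If $m$ is the local sample size, the optimal gap is $(1+o(1))\sqrt{\alpha\log K/m}$ when $\log K=o(\alpha m)$. For larger $K$ it follows an entropy curve, which ends at a sharp threshold of $4^{(1+o(1))\alpha m}$ models.
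\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted regression function into a prediction interval whose coverage holds in finite samples, whatever the distribution of the data \citep{vovk2005}. An analyst usually has several fitted functions, and which of them is best may change across the covariate space. It is tempting to report the shortest local interval, but the calibration data are then used twice and coverage can fail. This paper determines how closely a valid procedure can match the length of that shortest interval.

One strand of the literature selects a model globally. For $n$ independent observations and $K$ models, \citet{yang2025} show that the shortest conformal interval loses at most about $\sqrt{\log(2K)/(2n)}$ in coverage. They also analyse a further split of the sample. \citet{liang2024} obtain exact validity under exchangeability by a full conformal argument. Their output is in general a union of intervals, and its length is controlled under regularity conditions. \citet{min2026} extend this argument to a selection criterion based on conditional coverage. In the related problem of controlling a non-monotone risk over $K$ parameter values, \citet{aldirawi2026} prove an excess risk bound of order $\sqrt{\log K/n}$, together with a lower bound of that order for their particular selector.

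A second strand concerns local adaptivity. \citet{guan2023} weights the residuals by their proximity to the test point, and \citet{hore2025} centre the weights at a random nearby point to obtain exact local coverage. \citet{conrad2026} give finite-sample length bounds for the latter method with one score. Several papers let the model vary with the covariate. \citet{hegazy2025} use stable randomized selection and pay for it with a multiplicative adjustment of the level, while \citet{xu2025} allocate levels locally and obtain asymptotic guarantees. Our starting point is the LCP-MS procedure of \citet{wang2026}, which takes the union of the shortest localized intervals over a data-dependent range of levels. Their theorem gives marginal coverage $1-\alpha$. It gives no local guarantee and does not bound the length of the union.

Our main theorem keeps the coverage $1-\alpha$ and adds three properties. The output is a single interval centred at one of the models. Coverage holds locally, in the sense of \citet{hore2025}. Finally, the length never exceeds that of the shortest randomly localized interval at an explicit level $\hat\gamma$. Only exchangeability is assumed. A second theorem shows that, apart from a lower-order term, no valid prediction set can achieve a larger level, even in expectation and for independent data. To our knowledge, the optimal constant was not known even without localization. In that case, for $1\ll\log K\ll n$, our correction is asymptotically $\sqrt{2\alpha}$ times the one implied by \citet{yang2025}, and it does not require independence.

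The construction borrows from prediction with expert advice. The entropy curve below is the optimal mistake bound for randomized sequential prediction of binary labels \citep{vovk1990,cesa1997,filmus2023}. Exponential weights, a nonlinear transformation of the weighted vote, and coin-tossing experts for lower bounds all come from that literature. Leave-one-out inequalities for finite classes and a fixed loss are proved by \citet{qian2026}, \citet{hogsgaard2026} and \citet{gao2026}. Random thresholds are a standard tool of differential privacy \citep{dwork2014}, and stability of this kind is applied to selective inference by \citet{zrnic2023}. The difficulty particular to our problem is that the loss is not fixed: it depends on a radius, which is chosen from a continuum using the same data. We handle this with a first-passage argument that chooses the radius and the learning rate together, at no cost in the leading constant.

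\section{A sharp localized conformal model selection}

Let $(X_i,Y_i)$, $i\in[n+1]$, be exchangeable pairs in $\cX\times\R$. We observe $\cD:=\{(X_i,Y_i)\}_{i=1}^n$ and $X_{n+1}$. Fix $\alpha\in(0,1)$ and regression functions $f_1,\ldots,f_K$ with $K\ge2$, and write $R_{ik}:=|Y_i-f_k(X_i)|$. Logarithms are natural, and $|C|$ is the Lebesgue measure of $C$.

Let $H:\cX\times\cX\to[0,\infty)$ be a localizer with $H(x,x)>0$, and put $\kappa(x,z):=H(x,z)/\int H(x,z')\,\nu(dz')$. Here $\nu$ is either a fixed $\sigma$-finite measure for which the integral is positive and finite, or the empirical measure of $X_1,\ldots,X_{n+1}$. The second choice is available for every localizer \citep[cf.][]{barber2025}. Following \citet{hore2025}, draw an \emph{anchor} $\tilde X$ from $\kappa(X_{n+1},z)\,\nu(dz)$, and define the weights and the \emph{local sample size} by
\[
w_i:=\frac{\kappa(X_i,\tilde X)}{\max_{j\in[n+1]}\kappa(X_j,\tilde X)},\qquad m:=\sum_{i=1}^{n+1}w_i .
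\]
The localized interval of model $k$ at miscoverage level $\gamma\ge0$ is
\[
C_k(\gamma):=[f_k(X_{n+1})-q_k,\ f_k(X_{n+1})+q_k],\qquad
q_k:=\min\Bigl\{t\ge0:\sum_{i=1}^n w_i\one\{R_{ik}>t\}\le\gamma\sum_{i=1}^n w_i\Bigr\}.
\]
Let $C_{\min}(\gamma)$ be the shortest of these, with $C_{\min}(\gamma):=\R$ for $\gamma<0$. If $H\equiv1$, or if $H$ indicates that two points share a cell of a partition, these are exactly the intervals of \citet{wang2026}. For Gaussian and exponential kernels with Lebesgue $\nu$, they are the same intervals with the kernel centred at $\tilde X$. Section~\ref{sec:opt} shows that our guarantee cannot hold in general with the kernel centred at $X_{n+1}$.

We first specify the level to be matched. Write $\mu:=\alpha m$ and $\lambda:=(\log K)^{1/4}$. The function $I(p):=\log2+p\log p+(1-p)\log(1-p)$ decreases from $\log 2$ to $0$ on $[0,1/2]$. If $K<4^{\mu}$, let $p\in(0,1/2)$ solve $2\mu I(p)=\log K$, and otherwise let $p:=0$. Set
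\begin{equation}\label{eq:level}
\gamma^*:=2\alpha p,\qquad \hat\gamma:=\gamma^*-5\lambda\sqrt{\alpha/m}.
\end{equation}
The expansion $I(p)=\sum_{i\ge1}(1-2p)^{2i}/\{2i(2i-1)\}$ gives $(1-2p)^2/2\le I(p)\le(1-2p)^2\log2$. Hence, for $K\le4^\mu$,
\begin{equation}\label{eq:gap}
\sqrt{\frac{\alpha\log K}{m\log4}}\le\alpha-\gamma^*\le\sqrt{\frac{\alpha\log K}{m}},
\end{equation}
and the upper bound is asymptotically attained when $\log K=o(\mu)$. In particular, the term subtracted in \eqref{eq:level} is a fraction $O(1/\lambda)$ of $\alpha-\gamma^*$.

If $\hat\gamma<0$, we return $\hat C:=\R$. Otherwise $p>0$, and we define
\[
\eta:=\log\frac{1-p}{p},\qquad L:=\lceil\lambda/2\rceil,\qquad \Delta:=2\sqrt\mu,\qquad
B:=\frac{\mu}{1+2L/\Delta},\qquad g(x):=\frac{2}{1+e^x}.
\]
We use $L$ learning rates, each with its own threshold:
\[
\eta_l:=\frac{l\eta}{L},\qquad
b_l:=\frac Bl\sum_{i=1}^l g(\eta_i)-\frac{(l+1)(\Delta+1)}{2},\qquad l\in[L].
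\]

The first stage of the procedure chooses a radius. Order the pairs $\tau=(t,u)\in[0,\infty)\times[0,1]$ lexicographically, and put
\[
e_{ik}(\tau):=\one\{R_{ik}>t\}+(1-u)\one\{R_{ik}=t\}.
\]
This records whether model $k$ misses observation $i$ at radius $t$, with $u$ interpolating across the jump. Define the weighted numbers of misses and their soft minima by
\begin{equation}\label{eq:soft}
N_k(\tau):=\sum_{i=1}^n w_ie_{ik}(\tau),\qquad
S_l(\tau):=-\frac1{\eta_l}\log\Bigl(\frac1K\sum_{k=1}^Ke^{-\eta_lN_k(\tau)}\Bigr).
\end{equation}
Draw independent $s_l\sim\mathrm{Unif}[b_l,b_l+\Delta]$. Let $\hat\tau=(\hat t,\hat u)$ be the first $\tau$ at which $S_l(\tau)\le s_l$ for some $l$, and let $\hat l$ be the smallest such $l$.

The second stage chooses a centre. Let $\pi_k\propto\exp\{-\eta_{\hat l}N_k(\hat\tau)\}$ be probabilities on $[K]$, and put
\[
\psi(\theta,v):=\frac{v}{v+e^\theta(1-v)},\qquad G_l(v):=\frac{\psi(\eta_l,v)}{g(\eta_l)},\qquad v\in[0,1].
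\]
Each $G_l$ is increasing and convex, with $G_l(0)=0$ and $G_l(1/2)=1/2$. Draw $V$ from the law given by
\[
\pr(V\le v)=\pr(V\ge1-v)=G_{\hat l}(v),\qquad 0\le v\le1/2,
\]
and select a model $\hat k$ whose prediction $f_{\hat k}(X_{n+1})$ is the $V$-quantile of $\sum_k\pi_k\delta_{f_k(X_{n+1})}$. Compared with sampling from $\pi$, this favours predictions near the weighted median. The output is
\begin{equation}\label{eq:final}
\hat C:=[f_{\hat k}(X_{n+1})-\hat t,\ f_{\hat k}(X_{n+1})+\hat t\,].
\end{equation}

Our main result controls both the coverage and the length of this interval.

\begin{theorem}\label{thm:main}
Let $\{(X_i,Y_i)\}_{i=1}^{n+1}$ be exchangeable. For any fixed $f_1,\ldots,f_K$, any localizer $H$ and any $\alpha\in(0,1)$, the interval $\hat C$ satisfies
\[
\pr(Y_{n+1}\in\hat C\mid\tilde X)\ge1-\alpha\quad\text{almost surely},
\]
and hence $\pr(Y_{n+1}\in\hat C)\ge1-\alpha$. Moreover, for every realization of the data and of the randomization,
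\[
|\hat C|\le|C_{\min}(\hat\gamma)|,
\]
where $\hat\gamma$ is defined in \eqref{eq:level}.
\end{theorem}

\begin{proof}
\emph{Step 1: length.} We may suppose that $\hat\gamma\ge0$, so that $\sqrt\mu\ge5\lambda$. Note that $\lambda\ge(\log2)^{1/4}>0.91$. The function $g$ decreases from $g(0)=1$ to $g(\eta)=2p$, and
\[
\mu\int_0^\eta g=2\mu\log\{2(1-p)\}=2\mu\{I(p)+p\eta\}=\log K+\eta\gamma^*m .
\]
We have $\eta^{-1}\int_0^\eta g-(1-2p)/L\le L^{-1}\sum_{i=1}^Lg(\eta_i)\le1$. Also $\mu-B\le L\sqrt\mu$, and $\mu(1-2p)\le\lambda^2\sqrt\mu$ by \eqref{eq:gap}. Therefore
\begin{equation}\label{eq:bL}
b_L-\frac{\log K}{\eta}\ \ge\ \gamma^*m-\Bigl(\frac{\lambda^2}{L}+2L+1\Bigr)\sqrt\mu-\frac{L+1}2\ \ge\ \hat\gamma m .
\end{equation}
The last inequality uses $\lambda/2\le L\le1.1\lambda$, which gives $\lambda^2/L+2L+1\le4.3\lambda$ and $(L+1)/2\le0.3\lambda\sqrt\mu$. The sequence $b_l$ is decreasing, so $0<b_l$ and $b_l+\Delta+1<B<m$ for every $l$. Each $S_l$ decreases without jumps from $\sum_{i\le n}w_i\ge m-1>b_l+\Delta$ to zero, and so $\hat\tau$ is well defined.

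Let $q$ be the radius of $C_{\min}(\hat\gamma)$. At $\tau=(q,1)$, some model has $N_k(\tau)\le\hat\gamma m$. Then $S_L(\tau)\le\hat\gamma m+\eta^{-1}\log K\le s_L$ by \eqref{eq:bL}. Thus $\hat t\le q$, which is the length bound.

\emph{Step 2: reduction to a deterministic inequality.} Fix all $n+1$ observations and the anchor. This fixes the weights, $m$, and all the tuning constants. Call \emph{run $j$} the procedure that treats observation $j$ as the test point and the other $n$ as calibration data. Let $Q_j$ be the probability, over $(s_l)$ and $V$, that run $j$ misses $Y_j$. We will prove that
\begin{equation}\label{eq:loo}
\sum_{j=1}^{n+1}w_jQ_j\le\mu=\alpha\sum_{j=1}^{n+1}w_j .
\end{equation}
The procedure is symmetric in the calibration data, and $\nu$ is invariant under permutations of the observations. For measurable $A\subseteq\cX$, exchangeability and \eqref{eq:loo} therefore give
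\begin{align*}
\pr(Y_{n+1}\notin\hat C,\ \tilde X\in A)
&=\frac1{n+1}\,\E\int_A\sum_{j=1}^{n+1}\kappa(X_j,z)Q_j\,\nu(dz)\\
&\le\frac\alpha{n+1}\,\E\int_A\sum_{j=1}^{n+1}\kappa(X_j,z)\,\nu(dz)=\alpha\,\pr(\tilde X\in A),
\end{align*}
where $Q_j$ is computed with anchor $z$. This is the coverage claim. In proving \eqref{eq:loo}, we may assume that $\hat\gamma\ge0$ and discard the indices with $w_j=0$.

Let $\tilde N_k$ and $\tilde S_l$ denote \eqref{eq:soft} computed from all $n+1$ observations. Let $S_{jl}$, $\hat\tau_j$, $\hat t_j$ and $\hat l_j$ refer to run $j$, and use the same $(s_l)$ in every run. Then
\[
D_{jl}:=\tilde S_l-S_{jl}\in[0,w_j]\subseteq[0,1].
\]
If $\rho_1<\cdots<\rho_J$ are the distinct values among all the residuals, identify $(\rho_a,u)$ with $a-1+u\in[0,J]$. No $e_{ik}$ changes outside these pairs, and all the first passages below occur at such pairs with $u>0$. We may thus treat $\tilde S_l$ and $S_{jl}$ as continuous, piecewise smooth, nonincreasing functions on $[0,J]$.

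\emph{Step 3: the choice of centre.} Fix $(s_l)$ and consider run $j$, with $l=\hat l_j$ and model probabilities $\pi$. Convexity gives $G_l(v)+G_l(1-v)\ge1$. Hence $\pr(V\le v)=\pr(V\ge1-v)\le G_l(v)$ for all $v\in[0,1]$. Let $v_-$ and $v_+$ be the $\pi$-masses of the models with $f_k(X_j)<Y_j-\hat t_j$ and with $f_k(X_j)>Y_j+\hat t_j$, and put $v:=v_-+v_+$. The run misses $Y_j$ exactly when $V\le v_-$ or $V>1-v_+$. A convex function that vanishes at zero is superadditive, so this has probability at most $G_l(v_-)+G_l(v_+)\le G_l(v)$.

Put $\theta:=\eta_lw_j\le\eta_l$. Every model counted in $v$ has $e_{jk}(\hat\tau_j)=1$, and so
\[
e^{-\eta_lD_{jl}(\hat\tau_j)}=\sum_k\pi_ke^{-\theta e_{jk}(\hat\tau_j)}\le1-v+ve^{-\theta}.
\]
Rearranging gives $(e^{\eta_lD_{jl}(\hat\tau_j)}-1)/(e^\theta-1)\ge\psi(\theta,v)\ge\psi(\eta_l,v)$. Consequently,
\begin{equation}\label{eq:centre}
Q_j\le\sum_{l=1}^L\E\bigl[\Phi_{jl}(D_{jl}(\hat\tau_j))\one\{\hat l_j=l\}\bigr],
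\qquad\text{where}\quad
\Phi_{jl}(x):=\frac{e^{\eta_lx}-1}{g(\eta_l)(e^{\eta_lw_j}-1)} .
\end{equation}

\emph{Step 4: summation at a common radius.} Let $\tilde\sigma_l$ be the first time that $\tilde S_l$ reaches $s_l$. Let $A_l$ be the first time that $\tilde S_l$ reaches $b_l+\Delta+1$. Let $T_l$ be the earlier of $\min_{l'\ne l}\tilde\sigma_{l'}$ and the first time that $\tilde S_l$ reaches $b_l$, an empty minimum being $\infty$. Neither $A_l$ nor $T_l$ depends on $j$ or on $s_l$. We claim that
\begin{equation}\label{eq:common}
\sum_jw_j\Phi_{jl}(D_{jl}(\tau))\le B\qquad\text{whenever }A_l\le\tau\le T_l .
\end{equation}
Fix such a $\tau$ and suppress it from the notation. With probabilities $\tilde\pi_k\propto e^{-\eta_l\tilde N_k}$, convexity of the exponential yields
\[
e^{\eta_lD_{jl}}=\sum_k\tilde\pi_ke^{\eta_lw_je_{jk}}\le1+(e^{\eta_lw_j}-1)\sum_k\tilde\pi_ke_{jk}.
\]
The left side of \eqref{eq:common} is therefore at most $g(\eta_l)^{-1}\sum_k\tilde\pi_k\tilde N_k$. The function $\Psi(x):=-\log(K^{-1}\sum_ke^{-x\tilde N_k})$ is concave and vanishes at $\eta_0:=0$. Since $\tau\in[A_l,T_l]$, we have $\tilde S_l\le b_l+\Delta+1$, and also $\tilde S_{l-1}\ge s_{l-1}\ge b_{l-1}$ if $l>1$. Hence
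\begin{align*}
\sum_k\tilde\pi_k\tilde N_k=\Psi'(\eta_l)
&\le\frac{\Psi(\eta_l)-\Psi(\eta_{l-1})}{\eta/L}=l\tilde S_l-(l-1)\tilde S_{l-1}\\
&\le l(b_l+\Delta+1)-(l-1)b_{l-1}=Bg(\eta_l),
\end{align*}
where the terms with a factor $l-1$ are absent if $l=1$. This proves \eqref{eq:common}.

\emph{Step 5: the choice of radius.} Different runs stop at different times, so \eqref{eq:common} cannot be inserted directly into \eqref{eq:centre}. Fix $l$ and condition on $s_{-l}:=(s_{l'})_{l'\ne l}$. Let $\sigma_{jl}$ be the first time that $S_{jl}$ reaches $s_l$. It is independent of $s_{-l}$, and has density at most $-S_{jl}'/\Delta$ because $\pr(\sigma_{jl}\le\tau)=\pr(s_l\ge S_{jl}(\tau))$.

If $\hat l_j=l$, then $\hat\tau_j=\sigma_{jl}\in[A_l,T_l]$. Indeed, $\tilde S_l(\hat\tau_j)\le s_l+1$ gives $\hat\tau_j\ge A_l$. The inequalities $S_{jl'}\le\tilde S_{l'}$ give $\hat\tau_j\le\tilde\sigma_{l'}$ for every $l'\in[L]$, and hence $\hat\tau_j\le T_l$. So $\hat l_j=l$ is impossible if $A_l>T_l$. If $A_l\le T_l$, we use $-S_{jl}'=-\tilde S_l'+D_{jl}'$ and the chain rule to obtain
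\begin{align*}
\Delta\,\E\bigl[\Phi_{jl}(D_{jl}(\hat\tau_j))\one\{\hat l_j=l\}\bigm|s_{-l}\bigr]
&\le\int_{A_l}^{T_l}\Phi_{jl}(D_{jl})\,(-S_{jl}')\,d\tau\\
&=\int_{A_l}^{T_l}\Phi_{jl}(D_{jl})\,(-\tilde S_l')\,d\tau+\int_{D_{jl}(A_l)}^{D_{jl}(T_l)}\Phi_{jl}(x)\,dx\\
&\le\int_{A_l}^{T_l}\Phi_{jl}(D_{jl})\,(-\tilde S_l')\,d\tau+\Phi_{jl}(D_{jl}(T_l)).
\end{align*}
The last line holds because $\Phi_{jl}$ is nonnegative and increasing on $[0,1]$ and $0\le D_{jl}\le1$. The measure $-\tilde S_l'\,d\tau$ is the same for all $j$. Multiplying by $w_j/\Delta$, summing over $j$ and applying \eqref{eq:common}, we get the bound $(B/\Delta)\{\tilde S_l(A_l)-\tilde S_l(T_l)+1\}$. Thus, whether or not $A_l\le T_l$,
\begin{align*}
\sum_jw_j\,\E\bigl[\Phi_{jl}(D_{jl}(\hat\tau_j))\one\{\hat l_j=l\}\bigm|s_{-l}\bigr]
&\le\frac B\Delta\bigl\{(b_l+\Delta-\tilde S_l(T_l))_++2\bigr\}\\
&=B\,\pr\bigl(s_l>\tilde S_l(T_l)\bigm|s_{-l}\bigr)+\frac{2B}\Delta ,
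\end{align*}
where the equality uses $\tilde S_l(T_l)\ge b_l$. On the event $\{s_l>\tilde S_l(T_l)\}$, continuity gives $\tilde\sigma_l<T_l\le\tilde\sigma_{l'}$ for all $l'\ne l$. These $L$ events are therefore disjoint. Taking expectations, summing over $l$ and using \eqref{eq:centre}, we conclude that $\sum_jw_jQ_j\le B(1+2L/\Delta)=\mu$. This is \eqref{eq:loo}.
\end{proof}

For independent observations, the length bound implies a comparison with the locally best model in the population. Put $m_0:=\sum_{i\le n}w_i$. For $0\le\beta<\hat\gamma$, let $\bar q$ be the smallest $t\ge0$ such that $\sum_{i\le n}w_i\pr(R_{ik}>t\mid X_i)\le\beta m_0$ for some $k$. Bernstein's inequality, applied to this one model, gives
\[
\pr\bigl(|\hat C|>2\bar q\bigm|X_1,\ldots,X_{n+1},\tilde X\bigr)\le\exp\{-m_0(\hat\gamma-\beta)^2/(2\alpha)\}.
\]
No separation between the models is needed.

Unless $K$ is extremely large, the remainder in \eqref{eq:level} is numerically significant. A simpler rule, modelled on the report-noisy-max mechanism \citep{dwork2014}, then gives a better level, although its leading constant is twice the optimal one. Let $h_K:=\sum_{k=1}^K1/k$, $\theta_0:=\sqrt{h_K/\mu}$ and $\gamma_0:=\alpha-2\sqrt{\alpha h_K/m}$. If $\gamma_0<0$, return $\R$. Otherwise draw independent standard exponential variables $E_k$, and set
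\[
r_k:=\gamma_0m+E_k/\theta_0,\qquad t_k:=\min\Bigl\{t\ge0:\sum_{i=1}^nw_i\one\{R_{ik}>t\}\le r_k\Bigr\}.
\]
Return the shortest of the intervals $[f_k(X_{n+1})-t_k,f_k(X_{n+1})+t_k]$, preferring the smaller index in a tie.

\begin{proposition}\label{prop:simple}
This rule satisfies the conclusions of Theorem~\ref{thm:main} with $\gamma_0$ in place of $\hat\gamma$. Using it when $\gamma_0>\hat\gamma$, and $\hat C$ otherwise, gives those conclusions with $\max(\gamma_0,\hat\gamma)$.
\end{proposition}

\begin{proof}
The length bound follows from $r_k\ge\gamma_0m$. For coverage it suffices to prove \eqref{eq:loo} when $\gamma_0\ge0$. Let $\tilde k$ and $\tilde t$ be the model and radius selected from all $n+1$ observations. Suppose that run $j$ selects $k$ and misses $Y_j$. If we restore observation $j$ and raise $r_k$ by $w_j$, then $t_k$ is unchanged and no other radius decreases. Thus $k$ is still selected and still misses $Y_j$. The density of $r_k+w_j$ is at most $e^{\theta_0}$ times that of $r_k$, so summing over $k$ gives $Q_j\le e^{\theta_0}\pr(R_{j\tilde k}>\tilde t)$. Hence
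\[
\sum_jw_jQ_j\le e^{\theta_0}\,\E\max_kr_k=e^{\theta_0}(\gamma_0m+h_K/\theta_0)=e^{\theta_0}(1-\theta_0)\mu\le\mu .
\]
The choice between the two rules depends on the data only through $m$, so it preserves \eqref{eq:loo}.
\end{proof}

\section{Optimality and examples}\label{sec:opt}

We now show that $\gamma^*$ cannot be improved beyond a remainder of the order in \eqref{eq:level}. The competing prediction sets may be randomized, may have any shape, and may depend on the true distribution. They need only have marginal coverage.

\begin{theorem}\label{thm:lower}
Let $H\equiv1$, so that $m=n+1$, and let $\gamma\in[0,1]$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\alpha m\ge1$, $\alpha+\sqrt{\alpha/m}\le1/2$ and $\gamma\ge\gamma^*+300\lambda\sqrt{\alpha/m}$;
\item[(b)] $\alpha<1/2$, $K\ge4^{(1+\epsilon)\alpha m}$ for some $\epsilon>0$, and $n$ is sufficiently large in terms of $\alpha$ and $\epsilon$.
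\end{enumerate}
Then there are functions $f_1,\ldots,f_K$ and a distribution such that, for i.i.d.\ data, every prediction set $C$ with $\pr(Y_{n+1}\in C)\ge1-\alpha$ satisfies $\E|C|>\E|C_{\min}(\gamma)|$.
\end{theorem}

\begin{proof}
Let $X\sim\mathrm{Unif}[0,1]$, and let $f_k(X)$ be the $k$th binary digit of $X$ minus $1/2$. For $a\in(\alpha,1/2]$, let $Y$ be independent of $X$, equal to zero with probability $1-2a$, and otherwise uniform on $[-1,1]$. Since $Y_{n+1}$ is independent of $C$, we have $\pr(Y_{n+1}\in C)\le1-2a+a\,\E|C|$. Validity thus forces
\begin{equation}\label{eq:valid}
\E|C|\ge2-\alpha/a>1.
\end{equation}
Let $T\sim\Bin(n,2a)$ count the nonzero calibration responses. We have $R_{ik}>1/2$ exactly when $Y_if_k(X_i)<0$, and then $R_{ik}=1/2+|Y_i|$. Given $T$, the variable $M:=\min_k\#\{i\le n:R_{ik}>1/2\}$ is therefore the minimum of $K$ independent $\Bin(T,1/2)$ variables.

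In case (b), fix $a<(1+\epsilon)\alpha$. Then $\pr(M>0\mid T)\le\exp(-K2^{-T})\to0$ in probability. The length $|C_{\min}(\gamma)|$ is at most $1$ when $M=0$, and is always at most $3$. Hence $\E|C_{\min}(\gamma)|\le1+o(1)$, and the claim follows from \eqref{eq:valid}.

In case (a), take $a:=\alpha+\sqrt{\alpha/m}$, so that \eqref{eq:valid} gives $\E|C|\ge1+1/(2\sqrt\mu)$. Put $r:=\lfloor\gamma n\rfloor$ and $r^*:=\gamma^*m=2\mu p$. Condition on the covariates and the signs of the responses, and consider the first model attaining $M$. Its radius is at most $1/2$ if $M\le r$. Otherwise its radius is $1/2$ plus the $(M-r)$th smallest of $M$ independent $\mathrm{Unif}[0,1]$ variables, which has mean $(M-r)/(M+1)$. Since $r+2\ge\gamma m$,
\begin{equation}\label{eq:cmin}
\E|C_{\min}(\gamma)|\le1+\frac{2\,\E(M-r)_+}{\gamma m}.
\end{equation}

Let $T_0:=2\lfloor\mu\rfloor$, and let $M_0$ be the smallest column sum of a $T_0\times K$ array of independent fair bits. We can couple the variables so that $M\le M_0+(T-T_0)_+$. With $x_0:=r^*+1+\sqrt{2\mu}$, we claim that
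\begin{equation}\label{eq:bin}
\pr\{\Bin(T_0,1/2)\le x_0\}\ge1/(4K).
\end{equation}
If $p=0$, this follows from $2^{-T_0}\ge1/K$. Otherwise let $p_0:=\lceil pT_0\rceil/T_0\in[p,1/2]$. An integer mean of a binomial distribution is also its median \citep{kaas1980}. Together with Chebyshev's inequality, this shows that $\Bin(T_0,p_0)$ puts mass at least $1/4$ on $[p_0T_0,p_0T_0+\sqrt{T_0}]\subseteq[0,x_0]$. On the former interval, the likelihood ratio of $\Bin(T_0,1/2)$ to $\Bin(T_0,p_0)$ is at least $e^{-T_0I(p_0)}\ge e^{-2\mu I(p)}=1/K$. This proves \eqref{eq:bin}.

It follows that $\pr(M_0\le x_0)\ge1-e^{-1/4}>1/5$. Changing one row of the array changes $M_0$ by at most one, so the Efron--Stein inequality gives $\Var M_0\le T_0/4\le\mu/2$. By Chebyshev's inequality, $\E M_0\le x_0+\sqrt{5\mu/2}\le r^*+4\sqrt\mu$. Also $\E T-T_0\le4\sqrt\mu$ and $\Var T\le4\mu$. The triangle inequality in $L^2$ now yields $\E(M-r^*)_+^2\le121\mu$.

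We have $r-r^*\ge300\lambda\sqrt\mu-2\ge297\lambda\sqrt\mu$. The inequality $(x-y)_+\le x_+^2/(4y)$, valid for $y>0$, gives $\E(M-r)_+\le121\mu/\{4(r-r^*)\}$. By \eqref{eq:cmin}, it remains to check that $(r-r^*)\gamma m>121\mu^{3/2}$. If $\mu\ge4\lambda^4$, then $\gamma m\ge r^*\ge\mu/2$ by \eqref{eq:gap}, and the product is at least $135\mu^{3/2}$. If $\mu<4\lambda^4$, the product is at least $297^2\lambda^2\mu>297^2\mu^{3/2}/2$.
\end{proof}

For fixed $\alpha<1/2$ and equal weights, the two theorems determine the price of selection to first order as $K,m\to\infty$. If $\log K=o(m)$, the largest level whose length a valid procedure can always match is
\[
\alpha-(1+o(1))\sqrt{\alpha\log K/m}.
\]
If $m^{-1}\log K\to c\in(0,\alpha\log4)$, this level tends to $2\alpha I^{-1}(c/(2\alpha))$. If $c>\alpha\log4$, not even level zero can be matched. Three examples, each with fixed $\alpha<1/2$ and $n\to\infty$, explain the differences from earlier procedures.

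First, LCP-MS does not satisfy the length bound of Theorem~\ref{thm:main}. Take $H\equiv1$, a fixed finite grid of levels $\Gamma\subset[0,1)$ containing zero, and $\beta\in(\alpha/2,\alpha)\setminus\Gamma$. Let $Y\equiv0$ and $X\sim\mathrm{Unif}[0,1]$, and let $f_1(x)=\one\{x<\beta\}$ and $f_2(x)=\one\{x>1-\beta\}$. The following holds with probability tending to one. At every grid level above $\beta$, all the surrogate intervals of \citet{wang2026} have radius zero, so both models belong to every safe index set. The intersection of their intervals covers a fraction $1-2\beta+o(1)<1-\alpha$ of the calibration points. The lowest level in the LCP-MS union is therefore below $\beta$, and the union has length at least $2$. In contrast, $\hat\gamma\to\alpha>\beta$, so $\hat C$ has length zero.

Second, the choice of model must use the predictions at the test point. Take $H\equiv1$ and $Y\equiv0$, and let $f_1(X),\ldots,f_K(X)$ be independent Bernoulli variables with mean $a>\alpha$. If $K(1-a)^n\to\infty$, then $|C_{\min}(0)|=0$ with probability tending to one. An interval of length zero around a model chosen from $\cD$ alone misses with probability $a$. Rules of this kind, which include reporting $C_{\min}(\gamma)$ at a corrected level $\gamma\ge0$, thus cannot be valid and match any level once $K\ge(1-\alpha)^{-(1+\epsilon)n}$. Since $1/(1-\alpha)<4^\alpha$, our procedure tolerates exponentially more models.

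Third, the anchor cannot simply be replaced by $X_{n+1}$. With probability $1/2$ let $(X,Y)=(0,0)$. Otherwise let $X$ be uniform on the standard basis of $\R^d$ and let $Y\sim N(0,1)$ independently, where $d/n\to\infty$. Take $f_k\equiv0$ and the weights $\one\{\|X_i-X_{n+1}\|_2\le1\}$. When $X_{n+1}\ne0$, about $n/2$ observations have weight one, and with probability tending to one all of them lie at the origin. Every localized interval then has length zero. A prediction set no longer than these intervals has coverage at most $1/2+o(1)$.

\section{Discussion}

Valid local model selection does not require a union of intervals, and its cost in miscoverage level can be determined sharply. Two features of the problem are responsible. Intervals of equal length are ordered along the line, so a miss is either to the left or to the right, and the constant is that of binary prediction. In addition, removing one observation moves each soft minimum by at most one. The change of variables in Step~5 then leaves only a boundary term, however many radii are examined. The procedure needs one pass through the sorted residuals and a one-dimensional root search; the leave-one-out runs appear only in the proof.

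The results have several limitations. The procedure is randomized, and its coverage is conditional on the anchor rather than on $X_{n+1}$. Its optimality is a worst-case statement in terms of $\alpha$, $m$ and $K$, with the lower bound attained at equal weights. When one model is clearly best, the correction is more than is needed, and LCP-MS may give a shorter set. Our comparisons are theoretical, and for practical values of $K$ the level in Proposition~\ref{prop:simple} is the better one. We do not know the exact order of the remainder in \eqref{eq:level}, or whether a deterministic rule can attain the same curve.

\end{document}
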